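# Log-correlated fields and kernel density estimators for planar diffusions: limit laws for weighted sup-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi_h$ be a log-correlated Gaussian field on a cube of $\mathbf R^d$, with a regular covariance remainder, smoothed at scale $h$ by a compactly supported Lipschitz kernel. Let $w\ge0$ be a weight with maximum $1$ and modulus of continuity $o(1/|\log\delta|)$. We prove that $\sup w|\xi_h|$ converges to the double exponential law after a random centering, defined by an equation involving $w$ and the critical multiplicative chaos. With deterministic normings the limit depends on the set $\{w=1\}$. Suppose that this set is interior to the cube and that $1-w$ behaves like a power of the distance to it. If the set is finite, the limit is a maximum of independent half-normal variables. If it is a closed manifold of dimension $k\geq1$, the limit is a randomly shifted double exponential law of scale $(2k)^{-1/2}$. The same laws hold, over the whole plane, for kernel estimators of the invariant density of a planar diffusion with constant isotropic noise and a smooth, Lipschitz, confining drift, for bounded weights and polynomial bandwidths. In particular, if the density has a unique and nondegenerate global maximum, the uniform deviation of the estimator from its mean is asymptotically half-normal.

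*Key words and phrases:* Kernel density estimator – Weighted sup-norm – Log-correlated field – Critical multiplicative chaos

## 1. Introduction

Let $X$ be a stationary diffusion in the plane with unknown invariant density $f$, observed during $[0,T]$. The kernel estimator of $f$ with bandwidth $h=h_T\to0$ is
$$f_T(x)=\frac1{Th^2}\int_0^TK\Big(\frac{x-X_v}{h}\Big)dv. \tag{1.1}$$
We determine the limit distribution of
$$M_T=\sqrt{\pi T}\,\sup_{x\in\mathbf R^2}\Psi(x)\,|f_T(x)-Ef_T(x)|, \tag{1.2}$$
where $\Psi$ is a weight. Throughout,
$$t=\log h^{-1},\qquad \alpha_k=\sqrt{2k},\qquad m_k(t)=\alpha_kt-\frac{3}{2\alpha_k}\log t .$$

For independent observations on the line, Giné, Koltchinskii and Sakhanenko (2004) extended the theorem of Bickel and Rosenblatt (1973) to weighted sup-norms. They showed that, whenever the Gaussian part of the statistic prevails, the limit is double exponential. The shape of $w=\Psi f^{1/2}$ enters only through an integral equation for the normings.

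For planar diffusions the answer is different. For example, under the assumptions of Section 1.1, if $f$ has a unique global maximum, with nonsingular Hessian, then
$$\frac{\sqrt{\pi T/\|f\|_\infty}\;\|f_T-Ef_T\|_\infty-2t+\frac74\log t}{\sqrt{\frac12\log t}}\ \to_d\ |N|, \tag{1.3}$$
where $N$ is standard normal.

The reason is that the approximating Gaussian field $\xi_h$ is logarithmically correlated. Our main result, Theorem 2, treats such fields in every dimension $d$, with no assumption on the shape of the weight. Let $Z$ be the sum of the critical chaos measures of the field and of its negative. Put
$$\Lambda_h(u)=\kappa\int\exp\Big\{-\alpha_d\Big(\frac u{w(x)}-m_d(t)\Big)\Big\}Z(dx),\qquad u>0, \tag{1.4}$$
where $\kappa$ is a constant that does not depend on $w$, and let $A_h$ solve $\Lambda_h(A_h)=1$. For every weight with maximum $1$ and modulus of continuity $o(1/|\log\delta|)$,
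$$\Pr\big\{\alpha_d\big(\sup w|\xi_h|-A_h\big)\le y\big\}\to e^{-e^{-y}}.$$
So the equation of Giné, Koltchinskii and Sakhanenko survives, under the analogue of their continuity condition (w3), once Lebesgue measure is replaced by $Z$. The centering is now random, and its fluctuations reveal the dimension of $\{w=1\}$ (Theorem 7).

The unweighted maximum of a log-correlated field is well understood: see Madaule (2015), Bramson, Ding and Zeitouni (2016), Biskup and Louidor (2016), Ding, Roy and Zeitouni (2017), and Schweiger and Zeitouni (2022). These results concern heights within $O(1)$ of $m_d(t)$. A weighted supremum is generally attained far below that level, in a region that shrinks with $h$ and can have arbitrary geometry down to scales $h^{o(1)}$.

Variances depending on the scale, rather than on the location, were studied by Arguin and Ouimet (2016), among others. A Gaussian shift of the maximum over a single shrinking interval is a familiar effect (see Arguin, Ouimet and Radziwiłł (2021)). Our result for manifolds is related to the freezing theorem of Madaule, Rhodes and Vargas (2016).

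On the statistical side, scalar diffusions have Donsker theorems for their density estimators (van der Vaart and van Zanten (2005)). Rates in higher dimensions, with logarithmic factors in the plane, appear in Dalalyan and Reiss (2007) and Strauch (2018); see also Rohde and Strauch (2010). Chernozhukov, Chetverikov and Kato (2014) showed how to calibrate bands for independent data without identifying a limit. We know of no earlier limit law for (1.2).

Our proof uses truncated first and second moments in the manner of Aïdékon (2013), Aïdékon and Shi (2014), Bramson, Ding and Zeitouni (2016), and Boutaud and Maillard (2019). The new difficulty is to control, for an arbitrary weight, the heights of the points that carry the weighted chaos. We bound them from above by a pathwise third moment inequality (Lemma 4), and from below by iterating over scales.

Section 2 reduces (1.2) to a Gaussian problem, which is solved in Section 3. Section 4 gives the limit laws with deterministic normings, and Section 5 derives confidence bands.

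### 1.1. General assumptions

Let $Q\subset\mathbf R^d$ be a closed cube, and let $\mathbb B(x,\rho)$ denote a ball. We use the following conditions.

**(K)** $K$ is Lipschitz, is supported by the unit ball, and has integral $1$. We write $K_h=h^{-d}K(\cdot/h)$.

**(W)** $w:Q\to[0,1]$ has maximum $1$ and modulus of continuity $\omega(\delta)=o(1/|\log\delta|)$.

Fix a smooth, radially nonincreasing, positive definite function $\chi$, supported by the unit ball, with $\chi(0)=1$. Let $B$ be the centered Gaussian field with
$$EB_u(x)B_v(y)=\int_0^{u\wedge v}\chi(e^a(x-y))\,da .$$
It is smooth in $x$ and is a Brownian motion in $u$. Its increments after time $s$ are independent on sets more than $e^{-s}$ apart, and after dilation by $e^s$ they form a copy of $B$. The limit $B_\infty$ is a random distribution.

**(L)** On a neighborhood of $Q$, $\xi=B_\infty+H$, where $H$ is a random continuous function, not necessarily independent of $B$. We put $\xi_h=K_h*\xi$.

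By Theorem A of Junnila, Saksman and Webb (2019), every centered Gaussian field whose covariance near $Q\times Q$ is $-\log|x-y|$ plus a function in $H^{d+\varepsilon}_{\rm loc}$ has a version satisfying (L). This includes the planar Gaussian free field. Let $\mathcal F_u$ be generated by $(B_v)_{v\le u}$ and an independent uniform variable. We may assume that $H$ is $\mathcal F_\infty$-measurable.

Duplantier, Rhodes, Sheffield and Vargas (2014a,b) proved that, almost surely and locally weakly, $e^{\pm\alpha_dB_u-du}dx\to0$ and
$$(\alpha_du\mp B_u)^+e^{\pm\alpha_dB_u-du}dx\to Z_*^\pm .$$
The limit gives every ball a positive mass with finite moments of all orders in $(0,1)$. By stationarity it does not charge a given hyperplane. We set $Z=e^{\alpha_dH}Z_*^++e^{-\alpha_dH}Z_*^-$ on $Q$. The definition implies
$$Z^\pm_*(dx)=e^{\pm\alpha_dB_s(x)-2ds}Z_s^\pm(e^sdx), \tag{1.5}$$
where $(Z_s^+,Z_s^-)$ is a copy of $(Z_*^+,Z_*^-)$ independent of $\mathcal F_s$. Hence, and likewise for cubes,
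$$\log Z_*^\pm(\mathbb B(x,e^{-s}))=\pm\alpha_dB_s(x)-2ds+O_P(1). \tag{1.6}$$

The only result on log-correlated maxima that we use is Theorem 1.2 of Ding, Roy and Zeitouni (2017), in this form:

**(T)** If a centered Gaussian field on $\{1,\dots,n\}^k$ has covariance $\log\frac{n}{1\vee|i-j|}+O(1)$ uniformly, then its maximum is $m_k(\log n)+O_P(1)$.

For the statistical results $d=2$, and we assume:

**(D)** $X$ is the stationary solution of $dX_v=b(X_v)dv+\sqrt2\,d\mathsf W_v$, where $\mathsf W$ is planar Brownian motion, $b$ is $C^\infty$ and globally Lipschitz, and $\limsup_{|x|\to\infty}\langle b(x),x\rangle/|x|<0$.

**(H)** $t/\log T$ is bounded away from $0$ and $\infty$.

Reversibility is not assumed. The constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one.

## 2. The reduction to a Gaussian field

Assume (K), (D) and (H), and let $p_v$ be the transition density. The invariant density $f$ is smooth and positive.

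The Lyapunov criterion of Down, Meyn and Tweedie (1995), applied to $\exp(c\sqrt{1+|x|^2})$, shows that $f$ has an exponential moment and that $\|p_v(x,\cdot)-f\|_1\le Ce^{C|x|-cv}$. For $v\le1$ we also have $p_v(x,y)\le Cv^{-1}\exp(-c|\theta_v(x)-y|^2/v)$, where $\theta$ is the flow of $b$ (Menozzi, Pesce and Zhang (2021)). The Chapman–Kolmogorov equation then gives
$$f(y)\le Ce^{-c|y|},\qquad p_v\le C(1+v^{-1}),\qquad |p_v(x,y)-f(y)|\le Ce^{C|x|-cv}\quad(v\ge2). \tag{2.1}$$
Put $k_x=K_h(x-\cdot)$. For $v\ge2$ the second and third bounds give two estimates of the covariance below. Taking a weighted geometric mean of them, we obtain for all $v$
$$|\mathrm{Cov}(k_x(X_0),k_y(X_v))|\le Ce^{-c|x|-cv}\min(h^{-2},1+v^{-1}). \tag{2.2}$$

We first identify the limiting covariance. Let
$$G(x,y)=\int_0^\infty(p_v(x,y)-f(y))dv,\qquad \Gamma(x,y)=f(x)G(x,y)+f(y)G(y,x).$$The kernel $\Gamma$ is nonnegative definite, being the asymptotic covariance of the occupation measure. If $\mathcal L$ is the generator, then $\mathcal L_xG=\mathcal L_y^*G=f(y)-\delta(x-y)$. With $z=x-y$, put
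$$G_0=-\frac1{2\pi}\Big(1-\tfrac12\big\langle b(\tfrac{x+y}2),z\big\rangle\Big)\log|z| .$$
In $(\mathcal L_x+\mathcal L_y^*)(G-G_0)$ the delta functions and the terms of order $|z|^{-1}$ cancel. What remains is a sum of smooth multiples of $1$, $\log|z|$ and $z_iz_j/|z|^2$, all in $H^{1/2}_{\rm loc}(\mathbf R^4)$. By elliptic regularity, $G-G_0\in H^{5/2}_{\rm loc}$.

Thus $\pi\Gamma(x,y)/\sqrt{f(x)f(y)}$ equals $-a(x,y)\log|z|$ modulo $H^{5/2}_{\rm loc}$, where $a$ is smooth, symmetric and equal to $1$ on the diagonal. Symmetry forces $a-1$ to vanish there to second order, and $z_iz_j\log|z|\in H^{5/2}_{\rm loc}$. Therefore the Gaussian field $\xi$ with covariance
$$\pi\Gamma(x,y)/\sqrt{f(x)f(y)} \tag{2.3}$$
satisfies (L) on every square.

Next, (2.1) gives $\sup_yE_y\int_0^1|k_x(X_v)|dv\le Ct$. By Khasminskii's lemma, this integral has exponential Orlicz norm at most $Ct$.

Cut $[0,T]$ into blocks of length $T^{1/8}$ separated by gaps of length $\log^2T$. The process is exponentially $\beta$-mixing. By Berbee's coupling we may therefore replace the blocks by independent copies, outside an event of probability $o(1)$, and we may do the same separately for the gaps.

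On any set of $T^{O(1)}$ points $x$, Bernstein's inequality shows that the gaps and the incomplete last block contribute $o_P(1)$ to $\sqrt T(f_T-Ef_T)$, uniformly. Each block contributes a term of Orlicz norm $O(tT^{-3/8})$. Since $f_T-Ef_T$ is $Ch^{-3}$-Lipschitz, such sets suffice to compute suprema over $\{|x|\le T\}$.

By (2.2), the sum over the independent blocks has variance at most $Ce^{-c|x|}t$. Bernstein's inequality and (H) then give, for each $\varepsilon>0$ and all sufficiently large squares $Q$ centered at the origin,
$$\sqrt T\sup_{x\notin Q}|f_T-Ef_T|\le\varepsilon t\qquad\text{w.h.p.} \tag{2.4}$$
Here the region $|x|>T$ is harmless, because w.h.p. the path does not approach it, and $Ef_T$ is exponentially small there.

Now let $\Psi\ge0$ be continuous. Partition $Q$ into $T^{O(1)}$ sufficiently small squares, and in each choose a point $x_j$ maximizing $\Psi$. The Gaussian supremum can be restricted to these points too, because $E(\xi_h(x)-\xi_h(y))^2\le Cth^{-2}|x-y|^2$. By (2.2), the covariance of the block sums at $x_i,x_j$ is
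$$\iint k_{x_i}(x)k_{x_j}(y)\Gamma(x,y)\,dx\,dy+O(T^{-c})=\pi^{-1}\sqrt{f(x_i)f(x_j)}\,E\xi_h(x_i)\xi_h(x_j)+O(T^{-c}).$$

As in Chernozhukov, Chetverikov and Kato (2013), replace $\max_j|z_j|$ by $q^{-1}\log\sum_j2\cosh(qz_j)$ with $q=\log^2T$. The error is $o(1)$. Compose this function with any translate of a fixed smooth step function. The sums of the absolute values of the second and third partial derivatives of the composition are $O(q)$ and $O(q^2)$.

Lindeberg's replacement of the $O(T^{7/8})$ blocks by Gaussian vectors thus costs $O(T^{7/8-9/8}\log^CT)$. Interpolation between the two Gaussian covariances costs $O(qT^{-c})$. We have obtained the following result.

**Theorem 1.** *Assume (K), (D) and (H), and let $\xi$ have covariance (2.3). Then (2.4) holds. For every square $Q$ and every continuous $\Psi\ge0$, the Lévy distance between the laws of*
$$\sqrt{\pi T}\sup_Q\Psi|f_T-Ef_T|\qquad\text{and}\qquad\sup_Q\Psi f^{1/2}|\xi_h|$$
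*tends to zero.*

## 3. Weighted sup-norms of log-correlated Gaussian fields

Put $M_h=\sup_Qw|\xi_h|$. In (1.4), the integrand is taken to be zero where $w=0$. The solution $A_h$ exists and is unique for all small $h$, almost surely.

**Theorem 2.** *Assume (K) and (L). There is $\kappa\in(0,\infty)$, depending only on $d$, $K$ and $\chi$, such that for every $w$ satisfying (W), as $h\to0$,*
$$\Pr\{\alpha_d(M_h-A_h)\le y\}\to e^{-e^{-y}},\qquad y\in\mathbf R, \tag{3.1}$$
*and*
$$\sup_{u>0}\big|\Pr\{M_h\le u\}-Ee^{-\Lambda_h(u)}\big|\to0 . \tag{3.2}$$
*Moreover, $A_h/t\to\alpha_d$ in probability.*

We prepare the proof in enough generality to use it again in Section 4. Let $E\subset\mathbf R^d$ be either a $k$-dimensional cube or a compact $k$-dimensional $C^2$ manifold without boundary. Let $\sigma$ be its volume measure, and put $\alpha=\alpha_k$.

To handle absolute values we work on two sheets, $\hat E=E\times\{+,-\}$, whose points are still denoted by $x$. The fields $B$ and $H$ carry the sign of the sheet. Balls lie in one sheet, while distances ignore the sheets.

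Let $\Omega_r$ be the event that, on a fixed large ball,
$$|\nabla B_u|\le(u\vee r)e^u\quad\text{and}\quad|B_u|\le(u\vee r)^2\qquad\text{for all }u\ge0 .$$
Gaussian concentration on unit time intervals and cells of side $e^{-u}$, followed by a union bound, gives $\Pr(\Omega_r^c)\le Ce^{-cr^2}$. When we condition on $\mathcal F_s$, we use only the part of such an event that concerns times up to $s$. A quantity is *negligible* if it is $O(r^{-n})$ for every $n$.

Given an $\mathcal F_r$-measurable function $Y$ on $\hat E$, define for $u\ge r$
$$Y_u=Y+\alpha(u-r)-(B_u-B_r),\qquad\nu_u=e^{ku-\alpha Y_u}\sigma,\qquad S_u=\nu_u(1),\qquad D_u=\nu_u(Y_u^+).$$
Call $Y$ *admissible* if $|Y|\le r^3$, $Y$ is $r^2e^r$-Lipschitz on each sheet, and $S_r\le r$. All estimates below are uniform over such $Y$. If hypotheses on $Y$ hold only w.h.p., we replace $Y$ by the constant $r^2$ on the exceptional event.

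Since $k=\alpha^2/2$, the process $S_u$ is a martingale, and Girsanov's theorem gives
$$E\Big[\int F\big((Y_u(x))_{r\le u\le s}\big)\nu_s(dx)\,\Big|\,\mathcal F_r\Big]=\int E_{Y(x)}F(\mathsf B)\,\nu_r(dx), \tag{3.3}$$
where, under $E_y$, $\mathsf B$ is a Brownian motion starting from $y$ at time $r$. Put
$$G_\pm(s)=\{x:\ Y_u(x)>\pm\log^2u\ \text{ for } r\le u\le s\}.$$

**Lemma 3.** *Let $Y$ be admissible.*

*(i) Outside an event of negligible probability, $G_-(s)=\hat E$ for all $s$.*

*(ii) Suppose that $\varphi(x,z)=z$, or that $\varphi$ is deterministic and bounded by a power of $r$. Then $\int_{G_+(s)}\varphi(x,Y_s(x))\nu_s(dx)$ has negligible variance given $\mathcal F_r$, uniformly in $s$.*

*(iii) Uniformly in $s\ge2r$,*
$$D_s-D_r=O_P\big(S_r\log^2r+r^{-1}\big),\qquad S_s=O_P\big((D_r+S_r\log^2s)/\sqrt s\big).$$

*Proof.* (i) On $\Omega_r$, the function $Y_u$ is $3u^2e^u$-Lipschitz. If it is at most $-\log^2u$ somewhere, then
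$$S_u\ge cu^{-2k}e^{\alpha\log^2u}\ge cr^{-2k}e^{\alpha\log^2r}.$$
Now apply the maximal inequality to $S_u$.

(ii) Points more than $e^{-r}$ apart make conditionally independent contributions. For any other pair $x,y$, put $u=s\wedge\log|x-y|^{-1}$ and condition on $\mathcal F_u$. The two contributions are then independent. The conditional mean of each is at most $r^CY_ue^{ku-\alpha Y_u}1_{G_+(u)}$ in absolute value.

Bound the factor at $y$ by $r^Ce^{ku-(\alpha/2)\log^2u}$, and apply (3.3) to the factor at $x$. Integrating in $y$ over annuli, we bound the variance by $r^CS_r\sum_{n\ge r-1}e^{-(\alpha/2)\log^2n}$.

(iii) Let $\tau_\pm$ be the first time that $\mathsf B_u\le\pm\log^2u$. By reflection,
$$\Pr{}_y\{\tau_\pm>v\}\le C(y^++\log^2v)/\sqrt v,\qquad v\ge2r .$$
Together with (i) and (3.3), this proves the second assertion. It also gives $E_y\log^2\tau_\pm\le C\log^2r$ for $|y|\le r^3$. Optional stopping therefore yields
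$$E_y[\mathsf B_s^+;\tau_\pm>s]=y^++O(\log^2r).$$
So both $J_\pm=\int_{G_\pm(s)}Y_s^+d\nu_s$ have conditional mean $D_r+O(S_r\log^2r)$. The first assertion follows because $J_-\ge J_+$, $J_+$ has negligible variance, and $D_s=J_-$ on the event in (i). □

Consider in particular $Y=\alpha r-B_r+U$, with $U$ a fixed Lipschitz function. Then $Y_u=\alpha u-B_u+U$, $ES_r=O(1)$ and $ED_r=O(\sqrt r)$. Part (iii) with $r=s^{1/4}$ gives $S_s=O_P(s^{-3/8})$. A second application shows that $D_s$ is Cauchy in probability.

The functions $e^{-\alpha U}$ span a dense subspace of $C(\hat E)$. Hence there is a finite random measure $Z_{*,E}$ on $\hat E$ such that
$$S_r=O_P(r^{-3/8}),\qquad Y^+\nu_r\to e^{-\alpha U}Z_{*,E}\quad\text{weakly in probability}. \tag{3.4}$$
This remains true for random bounded continuous $U$. When $E=Q$, the two sheets of $Z_{*,E}$ are $Z_*^\pm$.

The next lemma shows that the heights contributing to $D_r$ are $O(\sqrt r)$, whatever the geometry of the potential.

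**Lemma 4.** *Let $V$ be deterministic and measurable with $|V|\le r^3$, and let $Y=\alpha r-B_r+V$. Outside an event of negligible probability,*
$$\nu_r\big((Y^+)^3\big)\le Cr(D_r+S_r)+1 .$$

*Proof.* Put $L=\log^2r$, $Y_u=\alpha u-B_u+V$ for $0\le u\le r$, and $z_u=(Y_u-L)^+$. We may stop when $\sup|B_u|$ reaches $r^2$, so that all heights are bounded by a power of $r$. The set $\{V>L\}$ has expected $\nu_r$-mass $O(e^{-\alpha L})$ and can be discarded. On the remaining set $z_0=0$.

Let $\psi(u,z)=z^3-3uz-z^2$. For $z>0$ we have $\psi_u+\frac12\psi_{zz}=-1$. Moreover, $\psi(u,0)=0$ and $\psi_z(u,0+)=-3u\le0$. The Itô–Tanaka formula and the stochastic Fubini theorem therefore give
$$\nu_u(\psi(u,z_u))\le\mathcal M_u-\int_0^u\nu_v(z_v>0)\,dv,$$
where $\mathcal M$ is the martingale defined by $\mathcal M_0=0$ and
$$d\mathcal M_u=\int_{\{z_u>0\}}(\alpha\psi-\psi_z)\,dB_u(x)\,\nu_u(dx).$$

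On $\{z_u>0\}$ the density of $\nu_u$ is at most $e^{ku-\alpha L}$, and the increments $dB_u$ have range $e^{-u}$. Thus
$$d\langle\mathcal M\rangle_u\le\varepsilon\,\nu_u(z_u>0)\,du,\qquad\varepsilon=r^Ce^{-\alpha L}.$$
It follows that $\nu_r(\psi)\le\mathcal M_r-\langle\mathcal M\rangle_r/\varepsilon$. By the exponential supermartingale inequality, this exceeds $\sqrt\varepsilon$ with probability at most $e^{-2/\sqrt\varepsilon}$.

Otherwise, since $2z^2\le z^3+z$, we get $\nu_r(z_r^3)\le(6r+1)\nu_r(z_r)+2\sqrt\varepsilon$. Finally, $(Y^+)^3\le4z_r^3+4L^3$. □

We next prove a Poisson approximation in which the finest scales are represented by an abstract random function $\Xi$. Let
$$t^{1/4}\le r\le\frac t{4k},\qquad t^{1/8}\le\ell\le t^{1/2},\qquad\tfrac12\le\rho\ell^{16}\le2,\qquad s=t-\ell,\qquad\delta=\rho e^{-s}.$$
Let $\Xi$ be upper semicontinuous on $\hat E$, or on $\mathbf R^k\times\{+,-\}$ if $E$ is a cube. Assume that it is independent of $\mathcal F_s$ and has dependence range $3e^{-s}$. With $v_k$ the volume of the unit ball of $\mathbf R^k$, define
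$$g(x,z)=\frac{e^{\alpha z}}{v_k\rho^k}\Pr\Big\{\sup_{\mathbb B(x,\delta)}\Xi>z\Big\},\qquad\kappa(x)=\sqrt{\frac2\pi}\int_0^\infty z\,g(x,z)\,dz .$$
We require that
$$g(x,z)\le\bar g(z):=C\min\big(\ell^{-1}\log^C\ell,\ e^{-|z|/(2\sqrt\ell)}\big). \tag{3.5}$$
We also require that, for balls $A,A'$ of radius $\delta/t$ with centers at distance between $3\delta/t$ and $4e^{-s}$,
$$\Pr\{\sup_A\Xi>z,\ \sup_{A'}\Xi>z'\}\le t^Ce^{-\alpha(z+z')},\qquad0\le z,z'\le\ell . \tag{3.6}$$

**Proposition 5.** *Let $Y$ be admissible, with $S_r\le r^{-1/20}$ and $D_r\le\log t$. Put $\gamma=\frac3{2\alpha}\log t$ and*
$$\Delta=(1+\sup_x\kappa(x))\big(rD_r+\nu_r((Y^+)^3)\big)/t .$$
*Then*
$$\Pr\{\Xi\le Y_s-\gamma\ \text{on }\hat E\mid\mathcal F_r\}=\exp\Big(-\int\kappa(x)Y^+(x)\,\nu_r(dx)\Big)+O(\Delta)+R,$$
*where $E|R|\le t^{-c}$.*

*Proof.* Put $L=\log^2t$ and $\Theta=\int\kappa(x)Y^+d\nu_r$. We work on the event that $\Omega_r$ holds up to time $s$, $G_-(s)=\hat E$ and $S_s\le t$. Its complement has probability $O(1/t)$. On this event, $Y_s$ oscillates by $O(1/t)$ over balls of radius $20\delta$.

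*Step 1. The intensity.* For $\varepsilon=\pm C/t$, let
$$I(\varepsilon)=e^{-\alpha\varepsilon}t^{3/2}\int g(x,Y_s(x)-\gamma+\varepsilon)\,\nu_s(dx).$$
This is the integral of $\Pr\{\sup_{\mathbb B(x,\delta)}\Xi>Y_s(x)-\gamma+\varepsilon\mid\mathcal F_s\}$ with respect to $\sigma/(v_k\delta^k)$.

Let $\mathsf p_a$ be the transition density, over time $s-r$, of Brownian motion killed below $a$. By reflection, $t^{3/2}\mathsf p_a(y,z)\le C(y-a)^+(z-a)^+$ and
$$t^{3/2}\mathsf p_a(y,z)=\sqrt{\tfrac2\pi}\,(y-a)^+(z-a)^+\Big(1+O\Big(\frac{r+\ell+(y-a)^2+(z-a)^2}t\Big)\Big).$$
Also $\int|z|^j\bar g\le\ell^{(j-1)/2}\log^C\ell$ for $0\le j\le3$.

Use (3.3) with the barriers $a=\pm L$. It shows that the parts of $I(\varepsilon)$ over $G_+(s)$ and over $G_-(s)$ both have conditional mean
$$\Theta+O(\Delta)+O\big((r^{-1/20}+\ell^{-1/2})\log^Ct\big).$$
By Lemma 3(ii), on our event $I(\varepsilon)-\Theta$ is $O(\Delta+t^{-c})$ in conditional $L^1$.

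Call $x$ *good* if $L\le Y_s(x)\le\ell$ and, when $E$ is a cube, $x$ is at least $2\delta$ from its boundary. The same bounds show that the points within $\delta$ of a point that is not good contribute $O(t^{-c})$ to $I(\varepsilon)$ in mean. For the boundary strip, note that its $\nu_r$-mass on $\{Y>-L\}$ is at most $C\delta e^{kr+\alpha L}$, which is negligible.

Let $\mathcal E$ be the set of good points at which $\Xi>Y_s-\gamma$. Any exceedance lies in $\mathbb B(x,\delta)$ for a set of $x$ of measure at least $c\delta^k$. So an exceedance at a point that is not good has probability $O(t^{-c})$, and it suffices to compute $\Pr\{\mathcal E=\emptyset\}$.

*Step 2. Poisson approximation.* Condition on $\mathcal F_s$. The two values of $Y_s$ above one point of $E$ add up to at least $2\alpha(s-r)-2L$. Hence good points on different sheets are more than $20\delta$ apart.

Partition each sheet into the Voronoi cells of a maximal $\delta/t$-separated set. We measure distances between cells from their centers. Say that cell $i$ is *occupied* if it meets $\mathcal E$. If it contains good points, let $z_i\ge L/2$ be the infimum of $Y_s-\gamma$ over them.

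We have $\sum_ie^{-\alpha z_i}\le t^CS_s$, and each cell has at most $t^C$ cells within distance $4e^{-s}$. Therefore the sum of $t^Ce^{-\alpha(z_i+z_j)}$ over these neighboring pairs is negligible.

Let $I_i$ indicate that cell $i$ is occupied and that no earlier cell at distance less than $3\delta/t$ is occupied. Put $\mathcal N=\sum I_i$, so that $\mathcal N=0$ exactly when $\mathcal E=\emptyset$. The Chen–Stein bound (Arratia, Goldstein and Gordon (1989)) states that
$$|\Pr\{\mathcal N=0\}-e^{-E\mathcal N}|\le\sum_{i\sim j}EI_i\,EI_j+\sum_{i\sim j,\ i\ne j}EI_iI_j,$$
where $i\sim j$ denotes neighbors. The right side is negligible by (3.5) and (3.6).

*Step 3. The mean of $\mathcal N$.* Let $\mathcal N'$ be the measure of the $\delta$-neighborhood of $\mathcal E$, divided by $v_k\delta^k$. Let $\mathcal N''$ count the pairs of occupied cells at distance between $3\delta/t$ and $10\delta$.

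Consider a group of occupied cells that are mutually closer than $3\delta/t$ and are more than $10\delta$ from all other occupied cells. It contributes $1$ to $\mathcal N$ and $1+O(1/t)$ to $\mathcal N'$. Every other occupied cell is within $3\delta/t$ of a member of a pair counted by $\mathcal N''$. Thus
$$|\mathcal N-\mathcal N'|\le C\mathcal N/t+C\mathcal N''.$$
Now $E\mathcal N''$ is negligible. Up to the error from points that are not good, $E\mathcal N'$ lies between $I(C/t)$ and $I(-C/t)$. Step 1 completes the proof. □

We apply the proposition to two families $\eta_\tau$ of stationary fields on $\mathbf R^k\times\{+,-\}$. For $k=d$, put
$$\eta_\tau=K_{e^{-\tau}}*B_\infty .$$
For $k<d$, take on each sheet a point process that, given $\mathcal F_\infty$, is Poisson with intensity $Z_*^\pm(dx)\,\alpha_de^{-\alpha_dv}dv$. Let $\zeta(x)$ be the largest $v$ with an atom at $(x,v)$, and $-\infty$ if there is none. Fix $\beta>0$ and put
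$$\eta_\tau(x)=\alpha_d\tau+\sup_{y\in\mathbf R^{d-k}}\big(\zeta(x,y)-|e^\tau y|^\beta\big).$$
By (1.5),
$$\zeta=B_s-\alpha_ds+\zeta'(e^s\,\cdot), \tag{3.7}$$
where $\zeta'$ is a copy of $\zeta$ independent of $\mathcal F_s$.

Both families have dependence range at most $3$, and both have the following properties.

(a) For $q$ near $\alpha=\alpha_k$, $\ E\exp\big(q\sup_{\mathbb B(0,e^{-\tau})}\eta_\tau\big)\le Ce^{q^2\tau/2}$.

(b) Let $\log^2\tau\le\ell\le\tau$ and $s=\tau-\ell$. There is a copy $\eta'_\ell$ of $\eta_\ell$, independent of $\mathcal F_s$, such that on a fixed bounded set
$$\big|\eta_\tau^+-(B_s+\eta_\ell'(e^s\,\cdot))^+\big|\le1/\tau$$
outside an event of probability $Ce^{-c\tau^2}$.

For $k=d$, the field $\eta_\tau-B_\tau(0)$ on $\mathbb B(0,e^{-\tau})$ has bounded variance, bounded expected supremum, and bounded covariance with $B_\tau(0)$. The Cameron–Martin formula and Gaussian concentration give (a). The same proof applies to $B_\tau$ itself. Property (b) holds on $\Omega_\tau$, where $|K_{e^{-\tau}}*B_s-B_s|\le C\tau e^{-\ell}$.

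For $k<d$ we have $q<\alpha_d$. Given $\mathcal F_\infty$, the expectation in (a) is a constant times
$$\Big(\int_{|x|\le1}e^{\alpha_dB_\tau(e^{-\tau}(x,y))-\alpha_d|y|^\beta}Z_\tau(dx\,dy)\Big)^{q/\alpha_d}.$$
Subadditivity over unit cubes, independence, and the moments of $Z_*$ give (a).

The same calculation shows that the points with $|e^\tau y|^\beta>\tau^2$ make no positive contribution to either field in (b), except with probability $Ce^{-c\tau^2}$. For the other points, use (3.7) and the bound $|B_s(x,y)-B_s(x,0)|\le\tau^{1+2/\beta}e^{-\ell}$, valid on $\Omega_\tau$.

**Lemma 6.** *For either family, $\Xi=\eta'_\ell(e^s\,\cdot)-\alpha\ell$ satisfies (3.5) and (3.6). The corresponding constant $\kappa(x)=\kappa_{\ell,\rho}$ tends to a finite limit $\kappa_k$ as $\ell\to\infty$, uniformly in $\frac12\le\rho\ell^{16}\le2$.*

*Proof.* Apply (a) with $q=\alpha\pm\ell^{-1/2}$, together with a union bound. For any $\rho\ge e^{-\ell}$,
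$$\Pr\Big\{\sup_{\mathbb B(0,\rho)}\eta_\ell>\alpha\ell+z\Big\}\le C\rho^ke^{-\alpha z-|z|/\sqrt\ell}. \tag{3.8}$$
For (3.5), it remains to consider $|z|\le\sqrt\ell\log\ell$.

Put $L=\log^2\ell$ and $n=\ell-L$. Use $Y_u=z+\alpha u-B_u$ on $\mathbb B(0,2\rho)$, starting at time $0$, so that $S_0\le C\rho^ke^{-\alpha z}$. As in Lemma 3(i), the probability that $Y_u\le-L$ somewhere before time $n$ is at most $\ell^Ce^{-\alpha L}S_0+Ce^{-c\ell^2}$.

Otherwise, apply (b) with last scale $L$, and apply (3.8) to $\eta'_L$ on balls of radius $1/\ell$. On $\Omega_\ell$, the function $Y_n$ has bounded oscillation on the corresponding balls of radius $e^{-n}/\ell$. The conditional probability of an exceedance is thus at most $C\int e^{-|Y_n|/\sqrt L}d\nu_n$. By (3.3) and reflection, its mean on paths staying above $-L$ is at most
$$CS_0\,\ell^{-3/2}(|z|+L)\int(|y|+L)e^{-|y|/\sqrt L}dy\le S_0\,\ell^{-1}\log^C\ell .$$
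This proves (3.5).

For (3.6), the two dilated balls are at least $\rho/t$ apart. Apply (b) to $\eta_\ell$, splitting off $B_n$, where $n=O(\log t)$ and $3e^{-n}<\rho/t$. The remaining fields on the two balls are independent. Use (3.8) for each of them, together with $Ee^{2\alpha\sup|B_n|}\le t^C$, the supremum being over a bounded set. The exceptional probability $Ce^{-c\ell^2}$ is less than $e^{-2\alpha\ell}$.

Finally, consider two pairs $(\ell,\rho)$ allowed for the same $t$, with constants $\kappa',\kappa''\le\log^Ct$. Apply Proposition 5 on the unit cube with $r=t^{1/4}$ and with $Y$ equal to a constant $y_0\asymp r$. Choose $y_0$ so that $D_r=(1+\kappa'+\kappa'')^{-1}$. Then $S_r=O(1/r)$ and $\Delta=O(t^{-1/2})$.

By (b), up to changes of $y_0$ by $\pm1/t$, both pairs describe the event
$$\{\sup(\eta_t-B_r)\le y_0+\alpha(t-r)-\gamma\}.$$
Hence $|e^{-\kappa'D_r}-e^{-\kappa''D_r}|\le t^{-c}$, and so $|\kappa'-\kappa''|\le t^{-c/2}$. The ranges of $\ell$ for $t$ and for $t^2$ overlap. Summing along $t=2^{2^j}$ proves the convergence. □

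We record one consequence. Let $U$ be $\mathcal F_n$-measurable for a fixed $n$, with deterministically bounded sup-norm and Lipschitz constant. Take $r=t^{1/4}$ and $Y=\alpha r-B_r+U$, so that $\nu_r((Y^+)^3)=O_P(r^{3/2})$. If $\kappa(x)$ converges uniformly to a continuous function $\kappa_\infty(x)$, then Proposition 5 and (3.4) give
$$\Pr\{B_s+\Xi+\alpha\ell\le m_k(t)+U\text{ on }\hat E\}\to E\exp\Big(-\int\kappa_\infty e^{-\alpha U}dZ_{*,E}\Big). \tag{3.9}$$
Take $k=d$ and $U$ constant. If $\kappa_d$ were zero, (b) and (3.9) would give $\sup_Q\eta_t-m_d(t)\to-\infty$ in probability. This contradicts (T), applied on a grid of mesh $h$. So $\kappa:=\kappa_d>0$.

*Proof of Theorem 2.* Now $E=Q$, $\alpha=\alpha_d$ and $m=m_d(t)$.

*Step 1. Reductions.* The function $H$ can be approximated uniformly, in probability, by random Lipschitz functions that take finitely many values and are $\mathcal F_n$-measurable for some $n$. Changing $H$ by at most $\varepsilon$ moves $M_h$, $A_h$ and the argument of $\Lambda_h$ by $O(\varepsilon)$. The proof below also shows that both distribution functions in (3.2) are asymptotically equicontinuous. So we may assume that $H$ is of this special form, and replace $K_h*H$ by $H$.

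By (W), we can choose $r_0\ge\sqrt t$ with $r_0=o(t)$ and $t\,\omega(e^{-r_0})\to0$. We replace $w$ by
$$\tilde w(x)=\tfrac12\vee\sup_y\big(w(y)-e^{r_0}|x-y|\big).$$
This function is $e^{r_0}$-Lipschitz, has maximum $1$, and is within $o(1/t)$ of $w\vee\frac12$.

To justify the replacement, note that $\sup|\xi_h|\le\alpha t+O_P(1)$ by (3.8). Also, at levels $u\sim\alpha t$, the set $\{w\le\frac12\}$ contributes $O_P(e^{-ct})$ to (1.4). Once the theorem is proved for $\tilde w$, passing back to $w$ therefore changes $M_h$ and $A_h$ by $o_P(1)$, and changes $e^{-\Lambda_h}$ by $o_P(1)$ uniformly.

For a level $a$, let $U_a=a/w-m-H$ and $Y_u=\alpha u-B_u+U_a$. Write $S_u(a)$ and $D_u(a)$ for the associated quantities, and put
$$D_\infty(a)=\lim_uD_u(a)=\Lambda_h(a)/\kappa .$$
Since $\frac12\le w\le1$, raising $a$ by $y>0$ multiplies each of $S_u(a)$ and $D_\infty(a)$ by a factor in $[e^{-2\alpha y},e^{-\alpha y}]$. Define $a_r$ and $A$ by
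$$S_r(a_r)=1,\qquad D_\infty(A)=1 .$$

Let $2r_0\le r\le Cr_0$. We have $\sup|B_r|=O_P(r)$, and $1-w=O(1/t)$ on a ball of radius $e^{-r}$. Hence $a_r=m+O_P(r)$, and the heights at level $a_r$ are admissible w.h.p.

*Step 2. There is a fixed $J$ such that, for $r=2^Jr_0$, w.h.p.*
$$D_r(a_r)\ge\tfrac12r_0^{1/9}. \tag{3.10}$$
We start with a crude bound. Partition each sheet into equal cubes $P$ of side comparable to $r^{-2}e^{-r}$. The function $Y_r$ has bounded oscillation on each of them. By (1.5),
$$D_\infty(a_r)\ge c\sum_P\nu_r(P)\,Z_r(e^rP).$$
Each $Z_r(e^rP)$ is independent of $\mathcal F_r$ and, by (1.6), exceeds $r^{-5d}$ w.h.p. Apply Markov's inequality to the $\nu_r$-mass of the cubes where this fails. We get $D_\infty(a_r)\ge cr^{-5d}$ w.h.p. Thus
$$\vartheta_r:=\alpha(A-a_r)/\log r_0\ge-6d\qquad\text{w.h.p.}$$

We now improve this bound by doubling $r$. Lemma 3(iii) gives
$$D_\infty(a_r)=D_r(a_r)+O_P(\log^2r),\qquad S_{2r}(a_r)=O_P\Big(\frac{D_\infty(a_r)+\log^2r}{\sqrt r}\Big). \tag{3.11}$$
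If $D_\infty(a_r)\le r^{1/4}$, then w.h.p. $S_{2r}(a_r)\le r^{-1/5}$, and hence $\vartheta_{2r}\ge\vartheta_r+\frac1{10}$. Otherwise $\vartheta_r\ge\frac18$, while $a_{2r}\le a_r+O_P(1)$ because $S_u$ is a martingale. In either case, w.h.p.,
$$\vartheta_{2r}\ge\min\big(\vartheta_r+\tfrac1{10},\tfrac19\big).$$
After boundedly many doublings, $\vartheta_r\ge\frac19$, so that $D_\infty(a_r)\ge r_0^{1/9}$. Now (3.10) follows from (3.11). We fix this value of $r$.

*Step 3. An $\mathcal F_r$-measurable centering.* Let $a^*$ be the smallest $a\ge a_r$ with $D_r(a)=1$. It exists w.h.p. Since $Y_r^+$ increases with $a$,
$$D_r(a)\ge e^{-2\alpha(a-a_r)}D_r(a_r),\qquad a\ge a_r .$$
Hence (3.10) gives $S_r(a^*)\le Cr^{-1/18}$. The heights are bounded by a power of $r$, so $a^*=a_r+O(\log r)=m+O_P(r)$.

Fix $y$ and consider the level $a^*+y$. On $\{w\le1-\varepsilon\}$ we have $Y_r\ge c\varepsilon t$ w.h.p. Since $r=o(t)$, this set contributes $o_P(1)$ to $S_r$ and $D_r$. Letting $\varepsilon\downarrow0$, and then using Lemma 3(iii), we obtain
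$$D_r(a^*+y)\to e^{-\alpha y},\qquad D_\infty(a^*+y)\to e^{-\alpha y}\qquad\text{in probability}. \tag{3.12}$$

*Step 4. Conclusion.* Apply Lemma 4 simultaneously to $V=a/w-m$ for the $O(t)$ integers $a$ within $t$ of $m$. The heights at level $a^*+y$ differ by a bounded amount from those at one of these integers. So $\nu_r((Y_r^+)^3)=O_P(r)$ at that level.

Now use Proposition 5 with $\ell=\sqrt t$ and the first family. Its error term is $\Delta=O_P(r/t)=o_P(1)$. The event $\{M_h\le a\}$ is $\{\eta_t\le m+U_a\}$. By (b), Lemma 6 and monotonicity in $y$,
$$\Pr\{M_h\le a^*+y\mid\mathcal F_r\}\to\exp(-\kappa e^{-\alpha y})\qquad\text{in probability}.$$
By (3.12), $\exp(-\Lambda_h(a^*+y))$ has the same limit, and $A_h=a^*+\alpha^{-1}\log\kappa+o_P(1)$. This proves (3.1) and the assertion about $A_h/t$.

Both convergences are uniform in $y$, by monotonicity. Substituting $y=u-a^*$ and taking expectations gives (3.2). □

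*Remark.* Using only one sheet gives the same theorem for $\sup w\,\xi_h$, with $Z=e^{\alpha_dH}Z_*^+$.

## 4. Deterministic normings: limit laws for the field and for the estimator

Let $E=\{w=1\}$. If $E$ is a manifold of dimension $k$, let $Z_E$ be the sum of the two sheets of $e^{\alpha_kH}Z_{*,E}$, and let $\bar x$ be the point of $E$ nearest to $x$.

**Theorem 7.** *Assume (K), (L) and (W). In (i) and (ii), let $E$ lie in the interior of $Q$, let $\beta>0$, and put $\tau=\beta^{-1}\log t$.*

*(i) Suppose that $E$ consists of $n$ points and that $1-w(x)\asymp\mathrm{dist}(x,E)^\beta$ near $E$. Then*
$$\frac{M_h-m_d(t)+\alpha_d\tau}{\sqrt\tau}\to_d\max_{j\le n}|N_j|,$$
*where the $N_j$ are independent standard normal variables.*

*(ii) Suppose that $E$ is a compact $C^2$ manifold without boundary, of dimension $1\le k<d$. Suppose also that $1-w(x)\sim\lambda(\bar x)\,\mathrm{dist}(x,E)^\beta$ uniformly as $x$ approaches $E$, with $\lambda$ continuous and positive. Then, for a constant $C_*>0$,*
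$$\Pr\{M_h-m_d(t)+\alpha_d\tau-m_k(\tau)\le y\}\to E\exp\Big(-C_*e^{-\alpha_ky}\int_E\lambda^{-\alpha_k(\alpha_d-\alpha_k)/\beta}dZ_E\Big).$$
*The integral is finite and positive almost surely.*

*(iii) If $E$ has nonempty interior, then*
$$\Pr\{M_h-m_d(t)\le y\}\to E\exp\big(-\kappa e^{-\alpha_dy}Z(E)\big).$$

*Proof.* Write
$$\Lambda_h(u)=\kappa e^{-\alpha_d(u-m_d(t))}\int e^{-\alpha_du(1/w-1)}dZ. \tag{4.1}$$
Part (iii) follows from (3.2) and dominated convergence.

In (i) and (ii), when $u\asymp t$, the points farther than $\tau^{2/\beta}e^{-\tau}$ from $E$ contribute $O_P(e^{-c\tau^2})$ to the integral. Within distance $e^{-\tau}$ of $E$, the integrand is bounded below.

(i) Apply (1.6) at these two radii. The logarithm of the integral is
$$\alpha_d\max_{x\in E}|B_\tau(x)|-\alpha_d^2\tau+O_P(\log\tau).$$
Therefore $A_h=m_d(t)-\alpha_d\tau+\max_E|B_\tau|+O_P(\log\tau)$. The variables $B_\tau(x)$, $x\in E$, have variance $\tau$ and bounded mutual covariances. Now (3.1) gives the assertion.

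(ii) Take $u=m_d(t)-\alpha_d\tau+m_k(\tau)+y$, and restrict (4.1) to the tube of radius $\tau^{2/\beta}e^{-\tau}$ around $E$. By monotonicity and approximation, we may suppose that $H$ is as in Step 1 of the proof of Theorem 2, that $\lambda$ is Lipschitz, and that
$$u(1/w(x)-1)=V(x):=\big(e^{\tau+j(\bar x)}\mathrm{dist}(x,E)\big)^\beta,\qquad e^{\beta j}=\alpha_d\lambda .$$
Up to $o(1)$, $Ee^{-\Lambda_h(u)}$ is then the probability that
$$\alpha_d\tau+\zeta-V\le m_k(\tau)+U\quad\text{on both sheets of the tube},$$
where $U=y-\alpha_d^{-1}\log\kappa-H$.

We use (3.9) with $\tau$ in place of $t$, $\ell=\tau^{1/3}$, $s=\tau-\ell$ and $\rho=\ell^{-16}$. On $\hat E$, put
$$\Xi(x)=(\alpha_d-\alpha_k)\ell+\sup\big\{\zeta'(e^sx')-V(x'):\ x'\text{ in the tube},\ \bar x'=x\big\}.$$
This field is independent of $\mathcal F_s$ and has the required dependence range. Along each fiber of the tube, $B_s$ and $H$ vary by $o_P(1)$, uniformly. By (3.7), our event is the one in (3.9), up to a vanishing change of $y$.

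It remains to check the hypotheses on $\Xi$. Within distance $5e^{-s}$ of $x\in E$, the projections onto $E$ and onto its tangent plane at $x$ differ by $O(e^{-2s})$. Replacing $E$ by this plane and $j$ by $j(x)$ changes $V$ by $O(e^{-c\tau})$ on the tube. Moreover, $\zeta'$ is stationary and isotropic.

Consequently, the supremum of $\Xi$ over a ball is at most $o(1)$ plus the supremum of a copy of
$$\eta_{\ell+j(x)}-\alpha_k(\ell+j(x))-(\alpha_d-\alpha_k)j(x)$$
over the dilated flat ball, enlarged by $O(e^{-s})$. At nonnegative levels the reverse comparison holds with the ball reduced by $O(e^{-s})$. The exceptional event, caused by the points outside the tube, has probability $Ce^{-c\tau^2}$.

Lemma 6 and its proof now give (3.5) and (3.6). Since $\int\bar g\to0$, they also give
$$\kappa(x)\to\kappa_ke^{-\alpha_k(\alpha_d-\alpha_k)j(x)}\qquad\text{uniformly}.$$
Together with (3.2) and (3.9), this proves the stated convergence for some $C_*\ge0$.

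For positivity, we show that the centered $M_h$ is bounded below in probability. Let $v=t+O(1)$ be the variance of $K_h*B_\infty$, and put $p=v-\tau-L_0$, with $L_0$ a large constant. Let $x$ run over a bi-Lipschitz image in $E$ of a $k$-dimensional grid whose mesh is a large multiple of $e^{-\tau}$. Let $a$ run over the grid of mesh $e^{-p}$ in $[0,1]^d$.

The variables $(K_h*B_\infty)(x+e^{-\tau}a)$ have the same variances as, and smaller covariances than,
$$\sqrt{L_0}\,N+B_\tau(x)+B^{[x]}_p(a),$$
where $N$, $B$ and the copies $B^{[x]}$ are independent. Maximize the latter first over $x$ and then over $a$. By (T) and Slepian's inequality, the maximum of the former is at least
$$m_k(\tau)+m_d(p)-O_P(1)=m_k(\tau)+m_d(t)-\alpha_d\tau-O_P(1).$$
At all these points $w\ge1-C/t$. So the limiting distribution function tends to zero as $y\to-\infty$. This forces $C_*>0$ and the integral to be positive almost surely. □

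We can now state the result for the estimator.

**Theorem 8.** *Assume (K), (D) and (H). Let $\Psi\ge0$ be bounded, and suppose that $w=\Psi f^{1/2}$ satisfies (W) on all large squares. Let $\xi$ have covariance (2.3), and let $Q$ be a sufficiently large square. Then the statistic (1.2) satisfies*
$$\sup_{u>0}\big|\Pr\{M_T\le u\}-Ee^{-\Lambda_h(u)}\big|\to0 .$$
*Under their respective hypotheses on $w$, the three conclusions of Theorem 7 hold for $M_T$, with $d=2$.*

*Proof.* By Theorems 1 and 2, the supremum over $Q$ is $2t+o_P(t)$. By (2.4), it equals $M_T$ w.h.p. if $Q$ is large enough. Step 4 of the proof of Theorem 2 shows that the distribution functions of $M_h$ are asymptotically equicontinuous. The Lévy distance in Theorem 1 can therefore be replaced by the uniform distance, and the assertions follow from Theorems 2 and 7. □

*Remark.* For a constant weight and a unique nondegenerate global maximum we have $\beta=2$, which gives (1.3). The planar Ornstein–Uhlenbeck process is an example.

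Suppose instead that $f$ is maximal exactly on a smooth closed curve, with nonzero second derivative in the normal direction. Then the fluctuations of $M_T$ are of order one, and the centering is
$$2t-\Big(\frac74-\frac1{\sqrt2}\Big)\log t-\frac3{2\sqrt2}\log\log t$$
up to an additive constant.

## 5. Data-dependent normings and confidence bands

The constants $\kappa$ and $C_*$ are not explicit, and $Z$ depends on the drift. None of them appears in case (i), which can therefore be used directly for inference. For $z>0$, put
$$c_T(z)=\frac1{\sqrt{\pi T}}\Big(2t-\frac74\log t+z\sqrt{\tfrac12\log t}\Big).$$

**Corollary 9.** *Assume (K), (D), (H) and $\sqrt T\|Ef_T-f\|_\infty\to0$.*

*(i) If $f$ has a unique global maximum, with nonsingular Hessian, then*
$$\Pr\big\{\|f_T-f\|_\infty\le c_T(z)\|f_T\|_\infty^{1/2}\big\}\to\Pr\{|N|\le z\}.$$

*(ii) Let $w:\mathbf R^2\to[0,1]$ be Lipschitz with compact support, equal to $1$ only at $x_0$, with $1-w(x)\asymp|x-x_0|^2$ near $x_0$. Then, with no condition on the maxima of $f$,*
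$$\Pr\big\{w|f_T-f|\le c_T(z)|f_T|^{1/2}\text{ everywhere}\big\}\to\Pr\{|N|\le z\}.$$

*Proof.* Apply Theorem 8 with $\Psi=\|f\|_\infty^{-1/2}$ in (i), and with $\Psi=wf^{-1/2}$ in (ii). The bias changes $M_T$ by $o(1)$.

Theorem 1 and (3.8) give $\|f_T-f\|_\infty=O_P(t/\sqrt T)$, and $f$ is bounded away from zero on compact sets. Replacing the weight by its estimate therefore multiplies a statistic of order $t$ by $1+O_P(t/\sqrt T)$. This changes it by $o_P(1)$. □

The bias condition holds, for instance, when $K$ is even, $f$ has bounded second derivatives and $Th^4\to0$. These coverage statements are for a fixed drift, and we claim no rate. The norming $\sqrt{\log\log h^{-1}}$ grows very slowly, and Theorem 8 retains the terms of order one that the normal limit discards.
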